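\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Double Robustness below the Root-$n$ Threshold:\\ How Propensity and Outcome Smoothness Jointly Determine the Exceptional Shifts of Weighting Estimators}
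\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study considers average treatment effect (ATE) estimation when the nuisance functions are too rough for the root-$n$ rate to hold uniformly. Suppose that the covariates lie on the $K$-dimensional torus with a positive density and that overlap holds. Let the density and the propensity score be $\alpha$-H\"older and the outcome regression be $\beta$-H\"older, with known $\alpha,\beta>0$. Efficient estimation is known to be possible if $\alpha+\beta>K/2$. If $\alpha+\beta<K/2$, every estimator fails somewhere, and we determine how large the set of failures must be. We translate the outcome law by an unknown vector $u$, which changes the smoothness of neither nuisance function. We construct an estimator of the bias-correction term that uses no outcomes. The resulting weighting estimator is semiparametrically efficient for all $u$ outside a set of Hausdorff dimension at most $K-2\beta-2\min\{\alpha,\beta\}$. No outcome-free weights guarantee a smaller dimension. If $\alpha\le\beta$, the dimension is $K-2(\alpha+\beta)$, and no estimator of any kind guarantees a smaller one. In this case, the classical threshold is the point at which the dimension reaches zero. The method learns which Fourier features to balance from the total imbalance of groups of features, even when no single imbalance is detectable. It uses an exhaustive search and is not computationally efficient.
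\end{abstract}

\section{Introduction}
We study the estimation of the average treatment effect (ATE) from observational data. Existing theory identifies the smoothness of the nuisance functions that guarantees root-$n$ inference. This study asks what remains possible below that level.

\subsection{ATE estimators and the smoothness threshold}
We observe i.i.d.\ copies $\{(X_i,D_i,Y_i)\}_{i=1}^n$ of $(X,D,Y)$. The covariates $X$ lie in the torus $\bbT=\bbR^K/\bbZ^K$ and have density $p_0$. The treatment $D\in\{1,0\}$ has propensity score $e_0(x)=P(D=1\mid X=x)$, and $Y=Y(D)$ is one of the potential outcomes $Y(1)$ and $Y(0)$.

An \emph{outcome law} is a family of distributions $\mathcal L(\cdot\mid d,x)$ with means $\mu_0(d,x)$. For a \emph{shift} $u\in\bbT$, let $P_u$ be the distribution under which
\[
Y(d)\mid X=x\ \sim\ \mathcal L(\cdot\mid d,x+u).
\]
The ATE under $P_u$ is $\tau_u=\bbE[\mu_0(1,X+u)-\mu_0(0,X+u)]$. The shift is common to all units and does not affect $(X,D)$. None of $p_0$, $e_0$, $\mathcal L$, and $u$ is known. We write $C^s$ for the H\"older--Zygmund space on $\bbT$ and call $(p_0,e_0,\mathcal L)$ a \emph{model} if it satisfies the following two assumptions.

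\begin{assumption}\label{asm:overlap}
The pair $(Y(1),Y(0))$ is independent of $D$ given $X$. For some $\kappa>0$, we have $p_0\ge\kappa$ and $\kappa\le e_0\le1-\kappa$.
\end{assumption}

\begin{assumption}\label{asm:smooth}
For given $\alpha,\beta>0$, we have $p_0,e_0\in C^\alpha$ and $\mu_0(1,\cdot),\mu_0(0,\cdot)\in C^\beta$. The variances of $\mathcal L(\cdot\mid d,x)$ are bounded.
\end{assumption}

\textbf{Bias-correction term.} The bias-correction term, or Riesz representer, is
\[
h_0(D,X)=\frac{D}{e_0(X)}-\frac{1-D}{1-e_0(X)} .
\]
A \emph{weighting estimator} has the form $n^{-1}\sum_i\widehat h_iY_i$, where the weights $\widehat h_i$ depend only on $\{(X_l,D_l)\}_{l=1}^n$. Such weights are produced by Riesz regression \citep{CNQS} and covariate balancing \citep{Zub}, which \citet{Kato} unifies as direct estimation of $h_0$ under a Bregman divergence.

The efficient influence function \citep{Hahn} is
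\[
\psi_u=h_0(D,X)\{Y-\mu_0(D,X+u)\}+\mu_0(1,X+u)-\mu_0(0,X+u)-\tau_u .
\]
We say that $\widehat\tau_n$ is \emph{efficient at $u$} if
\[
R_n(u)=\sqrt n(\widehat\tau_n-\tau_u)-\frac1{\sqrt n}\sum_{i=1}^n\psi_u(X_i,D_i,Y_i)
\]
tends to zero in $P_u$-probability. Otherwise, we call $u$ \emph{exceptional}.

\textbf{The smoothness threshold.} The analysis in \citet{Kato}, like that of double machine learning \citep{DML}, requires the product of two nuisance errors to be $o_p(n^{-1/2})$. Balancing removes the rate requirement on $h_0$ when the outcome class is small enough \citep{HW,Gu}. For H\"older classes, higher-order influence functions give efficiency when
\begin{equation}\label{eq:classical}
\alpha+\beta>K/2
\end{equation}
\citep{R08,Liu}. \citet{YW} obtain rates that depend on the sum of two smoothness indices for a weighting estimator. If $\alpha+\beta<K/2$, no estimator is uniformly $\sqrt n$-consistent \citep{R09}.

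The lower bounds of \citet{RR} and \citet{R09} place the oscillations of $\mu_0$ exactly on those of $e_0$. They do not say how special this alignment is. Bayesian analyses avoid it by drawing the outcome regression from a specified prior \citep{Kallus}, and \citet{CODA} point out that the resulting null sets can be large. We keep both functions arbitrary within their classes and measure the set of relative positions at which inference fails. This viewpoint is motivated by smoothed analysis \citep{ST} and the independence of causal mechanisms \citep{JS}.

\subsection{Our contributions}
Suppose that $\alpha+\beta<K/2$, and let
\[
s^*=K-2\beta-2\min\{\alpha,\beta\}.
\]
Under Assumptions~\ref{asm:overlap} and \ref{asm:smooth}, this study makes three contributions.

Our first contribution is a weighting estimator, depending only on $(K,\alpha,\beta)$, whose exceptional shifts have Hausdorff dimension at most $s^*$ in every model (Theorem~\ref{thm:upper}). The same construction has no exceptional shifts under \eqref{eq:classical}.

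Our second contribution is to show that $s^*$ is sharp. If $\alpha\le\beta$, then $s^*=K-2(\alpha+\beta)$, and it is optimal among all estimators (Theorem~\ref{thm:lower}). Thus, the two smoothness indices continue to add below the threshold, and their sum fixes the dimension of the failures. If $\alpha>\beta$, then $s^*=K-4\beta$, and it is optimal among weighting estimators (Theorem~\ref{thm:lowerw}). Below the threshold, smoothness of the propensity score therefore helps outcome-free weights until it equals that of the outcome, and no further.

Our third contribution is the method that makes the gain from $\alpha$ possible. Balancing each Fourier feature to within its sampling error yields only the bound $K-2\beta$, which does not reach zero at the threshold \eqref{eq:classical}. To do better, we must remove imbalances that are individually far below the noise level. We show that such imbalances matter on a large set of shifts only if they concentrate on a set of frequencies with a short description. A bounded number of rounds of penalized selection removes the excess imbalance from all such sets at once (Proposition~\ref{prp:train}).

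\section{Bias-correction term estimation via successive corrections}\label{sec:chain}
We treat the two treatments separately. Fix $d\in\{1,0\}$, and write
\[
Z=1[D=d],\qquad q(x)=p_0(x)P(D=d\mid X=x),\qquad r_0=p_0/q .
\]
Then $r_0=|h_0(d,\cdot)|$. For a function or measure $f$ on $\bbT$, let $f[\omega]$ be its Fourier coefficient at $\omega\in\bbZ^K$, and let $\Pi_\Omega f$ be the part of its Fourier series with frequencies in $\Omega$. We use $|\cdot|$ for the maximum norm of a vector and $\ip fg$ for the integral of $g$ against $f$. We set $\|f\|_{H^\sigma}^2=\sum_\omega\max\{1,|\omega|\}^{2\sigma}|f[\omega]|^2$. All frequency sets below are symmetric about zero, so projections of real functions are real.

\subsection{Population imbalance}
The \emph{imbalance} of a weight function $r$ is $\rho=p_0-qr$. Weighting by $r$ has bias $-\ip{\rho}{\mu_0(d,\cdot+u)}$. Moreover, $-2\rho$ is the gradient of the Riesz regression risk $\int(qr^2-2p_0r)$. Up to constant factors, $\|\Pi_\Omega\rho\|_2^2$ is the largest reduction of this risk obtainable by adding to $r$ a function with frequencies in $\Omega$. We choose $\Omega$ by estimating this quantity and then take a preconditioned gradient step.

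\subsection{Empirical corrections}
\textbf{Tuning.} Fix $0<\epsilon\le\min\{\alpha,\beta,1\}/(8K)$. For $2^j\le n<2^{j+1}$, let
\begin{gather*}
m=\lfloor2^j/j\rfloor,\qquad k=m^{1-\epsilon},\qquad \sigma=\alpha-\epsilon,\\
\gamma=\min\{\alpha,\beta\}-4K\epsilon,\qquad \zeta=\frac{\epsilon}{20(K+\alpha)},\qquad J=\lceil1/\zeta\rceil .
\end{gather*}
Note that $0<\gamma\le\sigma$. A \emph{fold} is a block of $m$ observations that has not been used before.

\textbf{Pilot.} On one fold, we smooth the empirical versions of $p_0$ and $q$ with the de la Vall\'ee Poussin operator $V_R$ of Appendix~\ref{appdx:pre}, where $R=\lceil m^{1/(4(K+\alpha))}\rceil$. We denote the results by $\widehat p$ and $\widehat q$ and put $\widehat r=\widehat p/\widehat q$. The relative error of $\widehat q$ is $\Delta=1-q/\widehat q$.

\textbf{Runs.} Suppose that we are given frequency sets $\Omega_0,\Omega_1,\dots$ and real functions $\phi_0,\phi_1,\dots$. A \emph{run} takes folds with sample means $\widehat\bbE_0,\widehat\bbE_1,\dots$ and computes functions $f_l$ and signed measures $\nu_l$ as follows:
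\begin{equation}\label{eq:run}
\begin{gathered}
\nu_0=\widehat\bbE_0\big[(1-Z\widehat r(X))\delta_X\big],\\
f_l=\Pi_{\Omega_{l-1}}\nu_{l-1}+\phi_{l-1},\qquad
\nu_l=f_l\,\rmd x-\widehat\bbE_l\Big[\frac{Zf_l(X)}{\widehat q(X)}\delta_X\Big]\quad(l\ge1).
\end{gathered}
\end{equation}
Given the pilot, the sets, and the functions $\phi_l$, the mean of $\nu_l$ has density $\rho_l$, where
\begin{equation}\label{eq:rho}
\rho_0=p_0-q\widehat r,\qquad \rho_l=\Delta\cdot(\Pi_{\Omega_{l-1}}\rho_{l-1}+\phi_{l-1}).
\end{equation}

\textbf{Estimator.} Section~\ref{sec:select} chooses $(\Omega_l,\phi_l)_{l<J}$ using a number of folds that does not grow with $n$. These folds and the pilot fold form the \emph{training data}, which we take from the beginning of the sample. We then make a final run up to level $J$, in which $\widehat\bbE_0$ averages over all $n-O(m)$ observations not used elsewhere. We set
\begin{equation}\label{eq:est}
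\widehat\theta_d=\widehat\bbE_0[Z\widehat r(X)Y]+\sum_{l=1}^J\widehat\bbE_l\Big[\frac{Zf_l(X)}{\widehat q(X)}Y\Big],\qquad\widehat\tau_n=\widehat\theta_1-\widehat\theta_0 .
\end{equation}
Both treatments use the same folds. If any step is undefined, we set all weights to zero. This is a weighting estimator, and some of its weights may be negative.

\section{Selection of the features to balance}\label{sec:select}

\subsection{Flat imbalances}
Let $F_0$ be the largest power of two with $(2F_0)^K\le k/2$, and let $F_1$ be the smallest power of two with $F_1\ge m^{1+1/\beta}$. The \emph{bands} are the sets
\[
B_F=\{\omega:F\le|\omega|<2F\},\qquad F=F_0,2F_0,4F_0,\dots,F_1 .
\]
Every $\Omega_l$ contains all $\omega$ with $|\omega|<F_0$. We can afford only about $k$ further frequencies. The next definition describes the imbalances that may be left uncorrected.

\begin{definition}\label{def:flat}
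A real function $f\in L_2(\bbT)$ is \emph{flat} if, for every band $B_F$ and every real signed measure $\lambda$ of total variation at most one,
\begin{equation}\label{eq:flat}
\sum_{\omega\in B_F}|f[\omega]|^2|\lambda[\omega]|^2\le m^{3\epsilon-1}\Big(F^{-2\gamma}\sum_{\omega\in B_F}|\lambda[\omega]|^2+F^{2\gamma}\Big).
\end{equation}
\end{definition}

In the analysis, $\lambda$ is carried by the exceptional shifts. These depend on the model, so we need \eqref{eq:flat} for all $\lambda$.

\subsection{Penalized selection}
Let $\mathbb G$ be the grid in $\bbT$ with mesh $1/(m^2F_1)$. For each $\theta\in\{1/2,1/4,\dots\}$ with $\theta\ge1/m$, let $N_\theta=\lceil\theta^{-2}\log^2m\rceil$. A \emph{candidate} with label $\theta$ in the band $B_F$ is a set
\[
A=\Big\{\omega\in B_F:\Big|\frac1{N_\theta}\sum_{i=1}^{N_\theta}s_ie^{-2\pi\rmi\,\omega\cdot x_i}\Big|\ge\frac\theta2\Big\},\qquad s_i\in\{-1,0,1\},\quad x_i\in\mathbb G .
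\]
Its description length and cost are
\[
H(A)=\theta^{-2}\log^4m,\qquad \cost(A)=m^{2\epsilon-1}\big(F^{-2\gamma}|A|+F^{2\gamma}H(A)\big).
\]
For a collection $\calC$ of candidates in one band, we define $\size(\calC)$, $H(\calC)$, and $\cost(\calC)$ as the sums of $|A|$, $H(A)$, and $\cost(A)$ over $A\in\calC$.

Suppose that $(\Omega_{l'},\phi_{l'})_{l'<l}$ have been chosen. We start from $\Omega=\{\omega:|\omega|<F_0\}$ and perform $T=\lceil1/\epsilon\rceil+2$ rounds. Round $t$ has three steps.
\begin{enumerate}
\item Make two new runs up to level $l$, and call their outputs $\nu$ and $\nu'$.
\item In each band, find a collection $\calC_t$ that maximizes
\[
\ip{\Pi_{S(\calC)}\nu}{\Pi_{S(\calC)}\nu'}-4^t\cost(\calC),\qquad S(\calC)=\Big(\bigcup_{A\in\calC}A\Big)\setminus\Omega,
\]
subject to $\size(\calC)\le k$. The empty collection is allowed, and ties are broken in a fixed order.
\item Add the selected frequencies of all bands to $\Omega$.
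\end{enumerate}
The final set is $\Omega_l$.

\subsection{Bounded completion}
The projection $\Pi_{\Omega_l}\rho_l$ can have high peaks, which would amplify the noise at the next level. We cancel them with a flat function. We make one more run, with output $\nu''$ at level $l$. We then take $\phi_l$ to be the function of least $L_2$ norm among the flat real trigonometric polynomials $\phi$ that have frequencies in $\{F_0\le|\omega|<4F_1\}$ and satisfy
\begin{equation}\label{eq:completion}
\|\phi\|_{H^\sigma}\le m^{-\zeta(l+1)},\qquad\|\Pi_{\Omega_l}\nu''+\phi\|_\infty\le1 .
\end{equation}

Throughout, ``with high probability'' means with probability $1-o(1)$ as $j\to\infty$ for fixed $\epsilon$. The convergence is uniform over the models in which $1/\kappa$, the H\"older norms, and the variance bound are at most $1/\epsilon$.

\begin{proposition}[The uncorrected imbalance is flat]\label{prp:train}
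Suppose that Assumptions~\ref{asm:overlap} and \ref{asm:smooth} hold. With high probability, every step is well defined, and the following statements hold:
\begin{enumerate}
\item[(a)] $\|\rho_l\|_{H^\sigma}\le m^{-\zeta(l+1)}$ and $\|\rho_l\|_\infty\le2m^{-\zeta}$ for $l\le J$;
\item[(b)] $|\Omega_l|\le k$ and $\rho_l-\Pi_{\Omega_l}\rho_l$ is flat for $l<J$;
\item[(c)] $\|\Pi_{\Omega_l}\rho_l+\phi_l\|_\infty\le3/2$ for $l<J$.
\end{enumerate}
\end{proposition}

Appendix~\ref{appdx:train} contains the proof.

\subsection{Comparison}
Entrywise balancing \citep{Zub,AIW} bounds each coefficient of the imbalance by about $n^{-1/2}$. This gives \eqref{eq:flat} without the factor $F^{-2\gamma}$, and the argument of Appendix~\ref{appdx:upper} then gives the dimension $K-2\beta$. The factor $F^{-2\gamma}$ corresponds to coefficients of size $F^{-\gamma}n^{-1/2}$, which cannot be detected individually. It is a property of the conditional mean of the imbalance, and we handle the sampling noise separately through its variance.

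Several ingredients have precedents. With fixed sets and $\phi_l=0$, the recursion \eqref{eq:run} is a sample-split Neumann series of the kind that underlies higher-order estimators \citep{R08,Liu}. Penalized selection for quadratic functionals is due to \citet{LM}. The candidates come from Maurey's sampling argument, as used by \citet{RV}. Decomposing a function into a bounded part and a part that is small against a family of tests is the idea of the dense model theorem; see \citet{Gowers}. Here, the decomposition must be learned from data in which the function is below the noise level.

\section{Estimation error analysis}

\subsection{Upper bound}
We use \eqref{eq:est} with $\epsilon=\epsilon_j$ tending to zero slowly, as specified in Appendix~\ref{appdx:upper}. The resulting estimator depends only on $(K,\alpha,\beta)$.

\begin{theorem}[Size of the exceptional set]\label{thm:upper}
In every model satisfying Assumptions~\ref{asm:overlap} and \ref{asm:smooth}, the weighting estimator $\widehat\tau_n$ has the following properties.
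\begin{enumerate}
\item[(i)] If $\alpha+\beta\le K/2$, its exceptional shifts form a set of Hausdorff dimension at most $s^*=K-2\beta-2\min\{\alpha,\beta\}$.
\item[(ii)] If $\alpha+\beta>K/2$, it has no exceptional shifts.
\item[(iii)] There are sets $U_n\subset\bbT$ of Lebesgue measure at most $n^{-2(\beta+\min\{\alpha,\beta\})/K+o(1)}$ such that $\sup_{u\notin U_n}P_u(|R_n(u)|>\delta)\to0$ for every $\delta>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{appdx:upper}. Part (ii) recovers the known sufficient condition \eqref{eq:classical}; \citet{Liu} attain it without smoothness of $p_0$. We do not claim that the rate in (iii) is optimal.

\subsection{Lower bounds}
The next two theorems concern the failure of $\sqrt n$-consistency, which implies the failure of efficiency. Both hold with uniformly distributed covariates and with $e_0$ arbitrarily close to $1/2$ in $C^\alpha$.

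\begin{theorem}[All estimators]\label{thm:lower}
Let $\alpha+\beta<K/2$. For every sequence of estimators $\widetilde\tau_n$, there is a model in which
\[
\{u:\sqrt n(\widetilde\tau_n-\tau_u)\text{ is not tight under }P_u\}
\]
has Hausdorff dimension at least $K-2(\alpha+\beta)$.
\end{theorem}

\begin{theorem}[Weighting estimators]\label{thm:lowerw}
Let $\alpha+\beta<K/2$ and $\alpha>\beta$. For every sequence of weighting estimators, there is a model in which the same set has Hausdorff dimension at least $K-4\beta$.
\end{theorem}

Both theorems are proved in Appendix~\ref{appdx:lower}. Together with Theorem~\ref{thm:upper}, they show that the best dimension guaranteed by weighting estimators is exactly $s^*$ whenever $\alpha+\beta<K/2$. For fixed $\beta<K/4$, this dimension decreases linearly in $\alpha$ until $\alpha=\beta$. It then stays at $K-4\beta$, and the exceptional set disappears once $\alpha$ exceeds $K/2-\beta$.

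\section{Example about randomly shifted outcomes}
The weights do not depend on how the shift is generated. Theorem~\ref{thm:upper} therefore covers all distributions of the shift simultaneously.

\begin{corollary}
Suppose that Assumptions~\ref{asm:overlap} and \ref{asm:smooth} hold with $\alpha\le\beta$. Let $u$ be drawn once, independently of the sampling, from a distribution that gives mass $O(r^s)$ uniformly to balls of radius $r$, where $s\ge0$. If
\[
\alpha+\beta>\frac{K-s}{2},
\]
then, for almost every draw of $u$, $\sqrt n(\widehat\tau_n-\tau_u)$ converges in distribution under $P_u$ to $\mathcal N(0,\bbE[\psi_u^2])$.
\end{corollary}

Indeed, the exceptional set is either empty or of dimension less than $s$, and such a distribution gives it no mass. The case $s=0$ is \eqref{eq:classical}. For example, let $K=10$ and $\alpha=\beta=2$, so that uniform root-$n$ estimation is impossible. Our estimator is efficient almost surely if any three covariates are offset in the outcome law by a random vector with a bounded density. The offset may have an arbitrarily small fixed range, and we need not know which covariates it affects.

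\section{Conclusion}
This study determined the dimension of the shifts at which outcome-free weighting must fail in periodic H\"older models with $\alpha+\beta<K/2$. When $\alpha\le\beta$, estimating the bias-correction term alone attains the best dimension available to any estimator. When $\alpha>\beta$, our results place the optimum for unrestricted estimators between $K-2(\alpha+\beta)$ and $K-4\beta$, and we leave its value open. We also do not know whether a polynomial-time method attains $s^*$, or whether the smoothness of $p_0$ can be dropped.

\appendix

\section{Preliminary}\label{appdx:pre}
The constants $c,C>0$ may change from line to line. While $\epsilon$ is fixed, they may depend on $(K,\alpha,\beta,\epsilon)$, and inequalities are asserted for all sufficiently large $j$.

\subsection{Function spaces and dimension}
The tensor-product de la Vall\'ee Poussin operator $V_R$ multiplies the coefficient at $\omega$ by a number in $[0,1]$. This number is one for $|\omega|\le R$ and zero for $|\omega|\ge2R$, and $\|V_Rf\|_\infty\le3^K\|f\|_\infty$.

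We use the following standard facts; see, for example, \citet{Triebel}. The space $C^s$ is an algebra, and $\|1/f\|_{C^s}$ is bounded in terms of $\|f\|_{C^s}$ and $\inf|f|$. For $0<s'<s$,
\begin{gather*}
\|fg\|_{H^{s'}}\le C\|f\|_{C^s}\|g\|_{H^{s'}},\qquad
\|f-V_Rf\|_{C^{s'}}\le CR^{s'-s}\|f\|_{C^s},\\
\sum_{|\omega|\ge R}|f[\omega]|^2\le CR^{-2s}\|f\|_{C^s}^2 .
\end{gather*}

For a probability measure $\Lambda$ on $\bbT$, let $\Lambda^*(r)$ be the supremum of the masses of cubes of side $r$. By Frostman's lemma \citep[Theorem~8.8]{Mattila}, a Borel set of Hausdorff dimension greater than $s$ carries a $\Lambda$ with $\Lambda^*(r)=O(r^s)$. Conversely, a set of positive mass under such a $\Lambda$ has dimension at least $s$.

\subsection{Restricted isometry}
We call a real trigonometric polynomial \emph{sparse} if it has at most $k$ frequencies, all with $|\omega|<2F_1$.

\begin{proposition}[{\citealp[Theorem~12.31]{FR}}]
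Consider $N$ functions that are orthonormal under the law of $X$ and bounded by $L$. If $m\ge CL^2k\log^4N$ for a universal constant $C$, then the following holds with probability at least $1-N^{-\log^3N}$. Every linear combination $g$ of at most $k$ of these functions satisfies $m^{-1}\sum_{i\le m}|g(X_i)|^2\le2\bbE|g(X)|^2$.
\end{proposition}

We apply this result to $e^{2\pi\rmi\,\omega\cdot x}/\sqrt{p_0(x)}$ for $|\omega|<2F_1$. With high probability, each fold satisfies
\begin{equation}\label{eq:rip}
\widehat\bbE[g(X)^2]\le C\|g\|_2^2\qquad\text{for all sparse }g .
\end{equation}

\subsection{A symmetrization bound}
\begin{lemma}\label{lem:sym}
Let $W_1,\dots,W_m$ be i.i.d.\ with $\bbE W^2\le v$, and let $\overline W$ be their mean. For $x\ge1$,
\[
P\Big(|\overline W-\bbE W|>7\sqrt{vx/m},\ \ \sum_iW_i^2\le mv\Big)\le4e^{-x}.
\]
\end{lemma}
\begin{proof}
With probability at least $1/2$, an independent copy satisfies both $|\overline{W'}-\bbE W|\le2\sqrt{v/m}$ and $\sum_iW_i'^2\le4mv$. Hence, the left side is at most twice the probability that $|\overline W-\overline{W'}|>5\sqrt{vx/m}$ and $\sum_i(W_i-W_i')^2\le10mv$. The differences $W_i-W_i'$ are symmetric. Conditioning on their absolute values and applying Hoeffding's inequality bounds this probability by $2e^{-25x/20}$.
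\end{proof}

\section{Basic inequalities}

\subsection{Pilot error}
Let $s'=\alpha-\epsilon/2$. In $C^{s'}$, the biases of $\widehat p$ and $\widehat q$ are at most $CR^{-\epsilon/2}\le Cm^{-5\zeta/2}$. Summing over Fourier coefficients shows that their stochastic errors have expected norm at most $CR^{K+\alpha}m^{-1/2}\le Cm^{-1/4}$. Both errors are therefore at most $m^{-2\zeta}$ with high probability. On this event, $\widehat q\ge\kappa^2/2$. Since $\rho_0=(p_0-\widehat p)+\widehat p\Delta$, we also have
\begin{equation}\label{eq:pilot}
\begin{gathered}
\max\big\{\|\rho_0\|_{H^\sigma},\|\rho_0\|_\infty,\|\Delta\|_\infty,\|\widehat r-r_0\|_\infty\big\}\le m^{-\zeta},\\
\|\Delta f\|_{H^\sigma}\le\tfrac12m^{-\zeta}\|f\|_{H^\sigma}\quad\text{for all }f\in H^\sigma .
\end{gathered}
\end{equation}

\subsection{Noise of a run}
\begin{lemma}\label{lem:noise}
Condition on a pilot for which the above bounds hold. Condition also on $(\Omega_{l'},\phi_{l'})_{l'<l}$ with $|\Omega_{l'}|\le k$ and $\|\Pi_{\Omega_{l'}}\rho_{l'}+\phi_{l'}\|_\infty\le3/2$. For a new run, put $\eta_l=\nu_l-\rho_l$.
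\begin{enumerate}
\item[(i)] For every bounded $g$, we have $\bbE\ip{\eta_l}g^2\le C\|g\|_2^2/m$. This also holds for the final run.
\item[(ii)] Fix finitely many sparse $g_i$ and numbers $x_i\ge1$ with $\sum_ie^{-x_i}\le1/m$. With high probability, $|\ip{\eta_l}{g_i}|\le C\|g_i\|_2\sqrt{x_i/m}$ for all $i$.
\item[(iii)] Fix a symmetric $\Omega\subset\{|\omega|<2F_1\}$ with $|\Omega|\le k$. With high probability, $\|\Pi_\Omega\eta_l\|_\infty\le1/2$ and $\max_{|\omega|<2F_1}|\eta_l[\omega]|\le C\sqrt{\log m/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that (ii) implies (iii). We have $\Pi_\Omega\eta_l(x)=\ip{\eta_l}{g_x}$, where $g_x(y)=\sum_{\omega\in\Omega}e^{2\pi\rmi\,\omega\cdot(x-y)}$ is sparse and $\|g_x\|_2^2\le k$. Apply (ii) with $x_i=C\log m$ to $\{g_x:x\in\mathbb G\}$ and to the individual sines and cosines. By Bernstein's inequality for derivatives, $\|\Pi_\Omega\eta_l\|_\infty$ is at most twice the maximum over $\mathbb G$. Since $k\log m/m\to0$, (iii) follows.

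We prove (i) and (ii) by induction on $l$. For $l=0$, the variable $\ip{\eta_0}g$ is a centered mean of terms bounded by $C|g(X)|$. This gives (i). Lemma~\ref{lem:sym}, \eqref{eq:rip}, and a union bound give (ii).

For $l\ge1$, it follows from \eqref{eq:run} and \eqref{eq:rho} that
\begin{equation}\label{eq:recursion}
\ip{\eta_l}g=-(\widehat\bbE_l-\bbE)\Big[\frac{Zf_l(X)g(X)}{\widehat q(X)}\Big]+\ip{\eta_{l-1}}{\Pi_{\Omega_{l-1}}(\Delta g)},
\end{equation}
where $\bbE$ treats $f_l$ as fixed. The function $\Pi_{\Omega_{l-1}}(\Delta g)$ is nonrandom and sparse, with norm at most $\|g\|_2$. The induction hypothesis therefore controls the second term.

For the first term, we use $f_l=(\Pi_{\Omega_{l-1}}\rho_{l-1}+\phi_{l-1})+\Pi_{\Omega_{l-1}}\eta_{l-1}$. Part (i) at level $l-1$, applied to $g_x$, gives $\sup_x\bbE f_l(x)^2\le C$. Hence, the first term has second moment at most $C\|g\|_2^2/m$, which proves (i). Part (iii) at level $l-1$ gives $\|f_l\|_\infty\le2$ with high probability. Conditionally on such an $f_l$, the argument for $l=0$ applies to the first term and proves (ii).
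\end{proof}

\section{Proof of Proposition~\ref{prp:train}}\label{appdx:train}
We use induction on $l$. Statement (a) at level zero is part of \eqref{eq:pilot}. Suppose that (a) holds up to level $l$ and that (b) and (c) hold at the earlier levels. Write $\rho=\rho_l$. In every band,
\begin{equation}\label{eq:band}
\|\Pi_{B_F}\rho\|_2^2\le F^{-2\gamma}.
\end{equation}

\subsection{Accuracy of the selection criterion}
Each band has at most $(3|\mathbb G|)^{N_\theta}\le\exp(C\theta^{-2}\log^3m)$ candidates with label $\theta$. Therefore, the sum of $e^{-H(A)}$ over all candidates in all bands is at most $m^{-2}$. It follows that
\[
\sum_{\calC\ne\emptyset}e^{-H(\calC)}\le\prod_A(1+e^{-H(A)})-1\le2m^{-2}.
\]

Condition on the rounds before round $t$, and write $S=S(\calC)$, $\eta=\nu-\rho$, and $\eta'=\nu'-\rho$. Define $G_t(\calC)=\|\Pi_S\rho\|_2^2$ and $\widehat G_t(\calC)=\ip{\Pi_S\nu}{\Pi_S\nu'}$. Then
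\[
\widehat G_t(\calC)-G_t(\calC)=\ip{\eta+\eta'}{\Pi_S\rho}+\ip\eta{\Pi_S\eta'}.
\]
Lemma~\ref{lem:noise}(iii) gives $\|\Pi_S\eta'\|_2^2\le C\size(\calC)\log m/m$ for all $\calC$. We apply Lemma~\ref{lem:noise}(ii) with the numbers $H(\calC)$, conditionally on $\eta'$ for the last term. With high probability, every $\calC$ of size at most $k$ satisfies
\[
|\widehat G_t(\calC)-G_t(\calC)|\le C\sqrt{\frac{G_t(\calC)H(\calC)}m}+\frac{C\sqrt{\size(\calC)H(\calC)\log m}}m .
\]
Put $\delta=m^{-\epsilon}$. The definition of the cost gives
\[
\frac{H(\calC)}m\le\delta^2F^{-2\gamma}\cost(\calC),\qquad\frac{\sqrt{\size(\calC)H(\calC)}}m\le\delta^2\cost(\calC).
\]
Since $F\ge F_0\to\infty$, we obtain
\begin{equation}\label{eq:accuracy}
|\widehat G_t(\calC)-G_t(\calC)|\le\delta\{G_t(\calC)+\cost(\calC)\}.
\end{equation}
We work on the event that \eqref{eq:accuracy} holds in all $T$ rounds.

\subsection{Contraction across rounds}
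Fix a band and put $g_t=G_t(\calC_t)$. Comparing $\calC_t$ with the empty collection and using \eqref{eq:accuracy}, we find
\begin{equation}\label{eq:price}
g_t\ge3\cdot4^{t-1}\cost(\calC_t).
\end{equation}
By \eqref{eq:band}, $\cost(\calC_t)\le F^{-2\gamma}$, so $\size(\calC_t)\le m^{1-2\epsilon}\le k/2$. Summing over the $O(\log m)$ bands and the $T$ rounds gives $|\Omega_l|\le k$.

Now let $\calC$ be any collection of size at most $k/2$. We define $G_{t+1}$ by removing the frequencies selected up to round $t$, also for $t=T$. Then $G_t(\calC_t\cup\calC)=g_t+G_{t+1}(\calC)$. Comparing $\calC_t$ with $\calC_t\cup\calC$ gives
\[
\widehat G_t(\calC_t\cup\calC)-\widehat G_t(\calC_t)\le4^t\cost(\calC).
\]
We apply \eqref{eq:accuracy} to both terms and use $\cost(\calC_t)\le g_t$. This yields $(1-\delta)G_{t+1}(\calC)\le(4^t+\delta)\cost(\calC)+4\delta g_t$, and hence
\begin{equation}\label{eq:left}
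G_{t+1}(\calC)\le2\cdot4^t\cost(\calC)+5\delta g_t .
\end{equation}
Taking $\calC=\calC_{t+1}$ and using \eqref{eq:price}, we get $g_{t+1}\le\frac23g_{t+1}+5\delta g_t$. Thus, $g_{t+1}\le15\delta g_t$, and $g_T\le(15\delta)^{T-1}\le1/m$.

Every candidate has cost at least $1/m$. Therefore, \eqref{eq:left} with $t=T$ gives
\begin{equation}\label{eq:capture}
\|\Pi_{A\setminus\Omega_l}\rho\|_2^2\le C\cost(A)
\end{equation}
for every candidate with $|A|\le k/2$. If $|A|>k/2$, then $\cost(A)\ge F^{-2\gamma}$, and \eqref{eq:capture} follows from \eqref{eq:band}.

\subsection{Flatness}
Fix a band and a measure $\lambda$ as in Definition~\ref{def:flat}, and put $E=\sum_{\omega\in B_F}|\lambda[\omega]|^2$. There is a random pair $(s,x)\in\{-1,0,1\}\times\bbT$ with $\bbE[s\delta_x]=\lambda$. For a label $\theta$, draw $N_\theta$ independent copies and round the points to $\mathbb G$. Rounding changes each coefficient in the band by $O(m^{-2})$. By Hoeffding's inequality and a union bound over $B_F$, some realization satisfies
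\[
\max_{\omega\in B_F}\Big|\frac1{N_\theta}\sum_is_ie^{-2\pi\rmi\,\omega\cdot x_i}-\lambda[\omega]\Big|\le\frac\theta4 .
\]
The corresponding candidate $A$ contains every $\omega\in B_F$ with $|\lambda[\omega]|>\theta$. Moreover, $|\lambda[\omega]|\ge\theta/4$ on $A$, so $|A|\le16E/\theta^2$. By \eqref{eq:capture},
\[
\sum_{\substack{\omega\in B_F\setminus\Omega_l\\\theta<|\lambda[\omega]|\le2\theta}}|\rho[\omega]|^2|\lambda[\omega]|^2\le C\theta^2\cost(A)\le Cm^{2\epsilon-1}\big(F^{-2\gamma}E+F^{2\gamma}\log^4m\big).
\]
There are $O(\log m)$ labels. The frequencies with $|\lambda[\omega]|\le2/m$ contribute at most $4/m^2$. Summing proves \eqref{eq:flat} for $\rho-\Pi_{\Omega_l}\rho$, and hence (b).

\subsection{Completion}
Consider $\phi^*=V_{2F_1}\rho-\Pi_{\Omega_l}\rho$. Its frequencies lie in $\{F_0\le|\omega|<4F_1\}$. On all bands, its coefficients equal those of $\rho-\Pi_{\Omega_l}\rho$, so it is flat. We also have $\|\phi^*\|_{H^\sigma}\le\|\rho\|_{H^\sigma}$ and
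\[
\Pi_{\Omega_l}\nu''+\phi^*=\Pi_{\Omega_l}(\nu''-\rho)+V_{2F_1}\rho .
\]
With high probability, each term on the right has supremum norm at most $1/2$, by Lemma~\ref{lem:noise}(iii) and (a). Thus, $\phi^*$ satisfies \eqref{eq:completion}. The feasible set is compact and convex, so $\phi_l$ is well defined. On the same event, \eqref{eq:completion} implies (c).

Finally, \eqref{eq:rho}, \eqref{eq:completion}, and \eqref{eq:pilot} give
\[
\|\rho_{l+1}\|_{H^\sigma}\le\tfrac12m^{-\zeta}\cdot2m^{-\zeta(l+1)},\qquad\|\rho_{l+1}\|_\infty\le\tfrac32m^{-\zeta}.
\]
This is (a) at level $l+1$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{appdx:upper}
Let $\calG$ be the event that the pilot bounds and Proposition~\ref{prp:train} hold for both treatments. It depends only on the covariates and treatments in the training data. We condition on these variables and assume $\calG$.

\subsection{Linear expansion}
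Fix $d$, and write $\mu_u=\mu_0(d,\cdot+u)$ and $\varepsilon=Y-\mu_u(X)$. By \eqref{eq:run} and \eqref{eq:est},
\begin{align}
\widehat\theta_d={}&\widehat\bbE_0[\mu_u(X)+Zr_0(X)\varepsilon]+b_d(u)\notag\\
&+\widehat\bbE_0[Z(\widehat r-r_0)(X)\varepsilon]+\sum_{l=1}^J\widehat\bbE_l\Big[\frac{Zf_l(X)\varepsilon}{\widehat q(X)}\Big]-\sum_{l<J}\ip{\eta_l}{\mu_u-\Pi_{\Omega_l}\mu_u}-\ip{\eta_J}{\mu_u},\label{eq:rest}
\end{align}
where
\[
b_d(u)=-\sum_{l<J}\ip{\rho_l-\Pi_{\Omega_l}\rho_l-\phi_l}{\mu_u}-\ip{\rho_J}{\mu_u}.
\]
Lemma~\ref{lem:noise}(i) gives $\bbE\|f_l\|_2^2\le C(m^{-2\zeta}+k/m)$. We also have $\|\mu_u-\Pi_{\Omega_l}\mu_u\|_2\le CF_0^{-\beta}$. For $\ip{\eta_J}{\mu_u}$, we use \eqref{eq:recursion}, the boundedness of $\mu_u$, and $\|\Delta\|_\infty\le m^{-\zeta}$. These bounds show that each term in the line \eqref{eq:rest} has conditional second moment at most
\[
\frac Cm\big(m^{-2\zeta}+m^{-\epsilon}+F_0^{-2\beta}\big)=o(1/n).
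\]
Since $m/n\to0$, replacing $\widehat\bbE_0$ in the leading term by the full sample mean also causes an error with second moment $o(1/n)$ under $P_u$. Therefore,
\begin{equation}\label{eq:expansion}
R_n(u)=\sqrt n\{b_1(u)-b_0(u)\}+R_n'(u)\ \text{ on }\calG,\qquad\sup_u\bbE[1_\calG R_n'(u)^2]=o(1).
\end{equation}

\subsection{Bias averaged over shifts}
Let $\Lambda$ be a probability measure on $\bbT$, and put $\lambda=\operatorname{sign}(b_d)\Lambda$, so that $\int|b_d|\,\rmd\Lambda=\int b_d\,\rmd\lambda$. Let $\mathcal K\ge0$ be the product Fej\'er kernel of order $4F$. Its coefficients are nonnegative, and they are at least $2^{-K}$ on $B_F$. Hence,
\[
\sum_{\omega\in B_F}|\lambda[\omega]|^2\le2^K\iint\mathcal K(x-y)\,\Lambda(\rmd x)\Lambda(\rmd y)\le CF^K\Lambda^*(1/F).
\]
The last step holds because the suprema of $\mathcal K$ over a partition into cubes of side $1/F$ sum to at most $CF^K$.

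Let $f$ be one of the functions $\rho_l-\Pi_{\Omega_l}\rho_l$ and $\phi_l$. It is flat, it has no frequencies with $|\omega|<F_0$, and $\|f\|_{H^\sigma}\le1$. We apply the Cauchy--Schwarz inequality in each band and in $\{|\omega|\ge2F_1\}$ to obtain
\begin{align*}
\Big|\int\ip f{\mu_u}\,\lambda(\rmd u)\Big|&\le\sum_\omega|f[\omega]|\,|\lambda[\omega]|\,|\mu_0(d,\cdot)[\omega]|\\
&\le Cm^{(3\epsilon-1)/2}\sum_FF^{-\beta}\Big(F^{-\gamma}\sqrt{F^K\Lambda^*(1/F)}+F^\gamma\Big)+\frac Cm .
\end{align*}
Here, $\sum_FF^{\gamma-\beta}\le CF_0^{-4K\epsilon}\le Cm^{-7\epsilon/2}$. In addition, $|\ip{\rho_J}{\mu_u}|\le C/m$ by the choice of $J$.

The training data are the same for all $n\in[2^j,2^{j+1})$, and their covariates and treatments have the same law for all $u$. Define the continuous function
\[
\overline b_j(u)=2^{j/2}\,\bbE\big[1_\calG|b_1(u)-b_0(u)|\big].
\]
We have shown that, for all large $j$ and every $\Lambda$,
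\begin{equation}\label{eq:main}
\int\overline b_j\,\rmd\Lambda\le2^{2\epsilon j}\sum_{F\ge F_0}F^{-\beta-\gamma}\sqrt{F^K\Lambda^*(1/F)}+2^{-\epsilon j},
\end{equation}
where $F$ ranges over powers of two. Using only $\|f\|_2\le F_0^{-\sigma}$ gives the further bound
\begin{equation}\label{eq:sup}
\sup_u\overline b_j(u)\le2^{(1/2+\epsilon)j}F_0^{-\sigma-\beta}+2^{-\epsilon j}.
\end{equation}

\subsection{Choice of $\epsilon$ and conclusion}
For each $\epsilon$, there is a $j_0(\epsilon)$ with the following property. For $j\ge j_0(\epsilon)$ and all models with constants at most $1/\epsilon$, the bounds \eqref{eq:main} and \eqref{eq:sup} hold, and both $P(\calG^c)$ and the $o(1)$ term in \eqref{eq:expansion} are at most $\epsilon$. Choose $\epsilon_j\downarrow0$ so slowly that $j\ge j_0(\epsilon_j)$ and $\epsilon_j\ge j^{-1/2}$ for all large $j$. Every fixed model is eventually covered. By \eqref{eq:expansion} and Markov's inequality, for each $\delta>0$,
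\[
P_u(|R_n(u)|>\delta)\le3\,\overline b_j(u)/\delta+o(1)\qquad\text{uniformly in }u .
\]
In particular, every exceptional shift lies in the Borel set $\mathcal E=\{u:\limsup_j\overline b_j(u)>0\}$. Note that now $F_0=2^{j(1-o(1))/K}$, $\gamma\to\min\{\alpha,\beta\}$, and $\sigma\to\alpha$.

For (i), suppose that $\mathcal E$ has dimension greater than some $s>s^*\ge0$. Take a probability measure $\Lambda$ on $\mathcal E$ with $\Lambda^*(r)=O(r^s)$. The exponent of $F$ in \eqref{eq:main} is then $(s^*-s)/2+o(1)$. Thus, the first term decays geometrically in $j$, and the second is at most $2^{-\sqrt j}$. It follows that $\sum_j\overline b_j<\infty$ $\Lambda$-almost everywhere, which contradicts $\Lambda(\mathcal E)=1$.

Part (ii) follows from \eqref{eq:sup}.

For (iii), let $U_n=\{u:\overline b_j(u)>2^{1-\epsilon_jj}\}$. If its Lebesgue measure $|U_n|$ is positive, let $\Lambda$ be uniform on $U_n$. Then $F^K\Lambda^*(1/F)\le1/|U_n|$, and \eqref{eq:main} gives $|U_n|\le C2^{6\epsilon_jj}F_0^{-2(\beta+\gamma)}$, where $C$ depends only on $\beta$. This is the stated bound. \qed

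\section{Proofs of Theorems~\ref{thm:lower} and \ref{thm:lowerw}}\label{appdx:lower}
We combine random bumps of the kind used by \citet{R09} with the lattice Cantor sets of \citet[Chapter~4]{Falconer}. In this appendix, $j\ge j_0$ indexes the levels of the construction, and $F_j$ denotes the resolution of level $j$.

\subsection{Common construction}
Let $X$ be uniform and $Y(0)=0$. Fix a smooth function $\chi$ supported in $(1/4,3/4)^K$, with $|\chi|\le1$, $\int\chi=0$, and $v_\chi=\int\chi^2>0$. Take powers of two $F_j$ with $\log F_j\ge j$ and $\log F_{j-1}=o(\log F_j)$. Below, we choose a sample size $n_j$ and a power of two $M_j\le F_j$. We omit the index $j$ when the level is fixed.

Partition $\bbT$ into cells of side $1/F$, indexed by $c\in\{0,\dots,F-1\}^K$. Write $c=(F/M)y+w$, where $y\in\{0,\dots,M-1\}^K$ is the \emph{period} and $w\in\{0,\dots,F/M-1\}^K$ is the \emph{class} of the cell. There are $Q=(F/M)^K$ classes. For an array $t=(t_{y,w})$ bounded by one, put
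\[
\Phi_t(x)=\sum_ct_{y,w}\,\chi(Fx-c),\qquad\Psi(x)=\sum_c\chi(Fx-c)^2 .
\]
Both functions have $C^s$ norm $O(F^s)$ for each $s>0$. We use random models of the form
\[
e_0=\frac12\prod_{j\ge j_0}\big(1+b_j\Phi_{t^{(j)}}\big),\qquad\mu_0(1,\cdot)=\frac12+\sum_{j\ge j_0}\mu^{(j)},
\]
with independent levels. We will have $b_j\le F_j^{-\alpha}/j^2$. The function $\mu^{(j)}$ will be $a_j=F_j^{-\beta}/j^2$ times a bounded combination of some $\Phi_t$ and $\Psi$. For large $j_0$, every realization satisfies our assumptions, and both $e_0$ and $\mu_0(1,\cdot)$ take values in $[0.4,0.6]$. The ATE is $\int\mu_0(1,x)\,\rmd x$ for every $u$.

\textbf{The set of shifts.} Let $E_j$ be the set of points within distance $1/(j^2F_j)$ of $M_j^{-1}\bbZ^K$. Suppose that $M_j^K=F_j^{s+o(1)}$ for some $s\in(0,K)$. We claim that $E=\bigcap_jE_j$ carries a probability measure $\Lambda$ with $\Lambda^*(r)=O(r^{s'})$ for every $s'<s$.

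Consider one coordinate. At level $j$, we have intervals of length $\ell_j=2/(j^2F_j)$ and spacing $1/M_j$. We keep those contained in a kept interval of level $j-1$ and divide the mass of the parent equally among them. The largest mass $\varpi_j$ satisfies $\varpi_j\le2\varpi_{j-1}/(\ell_{j-1}M_j)$, so $\varpi_j=O(\ell_j^{s'/K})$. An interval of length $r\in[\ell_j,\ell_{j-1})$ therefore has mass at most
\[
C(1+rM_j)\varpi_j\le C\varpi_j+C\varpi_{j-1}r/\ell_{j-1}=O(r^{s'/K}).
\]
The product of $K$ such measures proves the claim.

\textbf{Reduction to one level.} Let
\[
p_j(u)=P_u\big(|\widetilde\tau_{n_j}-\tau_u|\ge c_1j/\sqrt{n_j}\big),
\]
which depends on the random model. It suffices to find $c_1,c_2>0$ such that
\begin{equation}\label{eq:goal}
\liminf_j\bbE\,p_j(u)\ge c_2\qquad\text{for every }u\in E .
\end{equation}
Indeed, the reverse Fatou lemma and Fubini's theorem then give $\bbE\int\limsup_jp_j\,\rmd\Lambda\ge c_2$. For some realization, tightness thus fails on a set of positive $\Lambda$-mass, and such a set has dimension at least $s$.

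Fix $j$ and $u\in E_j$, and write $u=y_u/M+\delta$ with $|\delta|\le1/(j^2F)$. We condition on all other levels. Let $\overline e$ and $\overline\mu$ be the functions $e_0$ and $\mu_0(1,\cdot)$ without level $j$. Let $X_i$ lie in the cell $c_i$, with period $y_i$ and class $w_i$, and put
\[
\chi_i=\chi(FX_i-c_i),\qquad\chi_i'=\chi(FX_i-c_i+F\delta).
\]
Then $|\chi_i-\chi_i'|\le C/j^2$. Because of the support of $\chi$, we have $\Phi_t(X_i+u)=t_{y_i+y_u,w_i}\chi_i'$ and $\Psi(X_i+u)=\chi_i'^2$, where periods are added modulo $M$.

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $b=F^{-\alpha}/j^2$ and $n=\lceil j^2/(ab)^2\rceil$. Let $Q$ be the smallest power of $2^K$ with $Q\ge j^3n$. Then $M^K=F^{K-2(\alpha+\beta)+o(1)}$. Let $t_{y,w}=t_w$ and $\theta$ be independent uniform signs, and set
\[
\mu^{(j)}=a\theta(\Phi_t-b\Psi).
\]
The outcome $Y(1)$ is Bernoulli. The ATE equals $\int\overline\mu-\theta abv_\chi$.

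We compare the laws of the data under $\theta=1$ and $\theta=-1$, with $t$ integrated out. The law of $\{(X_i,D_i)\}_i$ does not depend on $\theta$. Given these variables, outcomes in different classes are independent. We bound the squared Hellinger distance $H^2$ for a class that contains $v$ observations.

If $v=1$ and the unit is a control, then $H^2=0$. If it is treated, then $t_w$ has conditional mean $b\chi_i$. The success probability is $\overline\mu(X_i+u)+\theta ab\chi_i'(\chi_i-\chi_i')$, and hence $H^2\le Ca^2b^2/j^4$.

If $v\ge2$, the conditional mean $\overline t$ of $t_w$ satisfies $|\overline t|\le Cvb$, because each observation changes the log odds by $O(b)$. By convexity of $H^2$, deleting the term $ab\theta\Psi$ changes each law by at most $Cva^2b^2$ in $H^2$. After this deletion, the two laws are
\[
\frac{1+\theta\overline t}2P_++\frac{1-\theta\overline t}2P_-,\qquad\theta=\pm1,
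\]
where $P_\pm$ is the product of Bernoulli laws with means $\overline\mu(X_i+u)\pm a\chi_i'$ over the treated units of the class. Their squared Hellinger distance is at most
\[
\overline t^{\,2}\sum\frac{(P_+-P_-)^2}{P_++P_-}\le2\overline t^{\,2}H^2(P_+,P_-)\le Cv^3a^2b^2 .
\]

Since $n\le Q$, the expected sum of $v^3$ over classes with $v\ge2$ is at most $Cn^2/Q$. The squared Hellinger distance between the two laws of the full data is therefore at most
\[
Ca^2b^2\big(n/j^4+n^2/Q\big)\le C/j .
\]
Consequently, every estimator has error at least $abv_\chi\ge v_\chi j/\sqrt n$ with probability at least $1/2-o(1)$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:lowerw}}
Choose $K'$ with $2(\alpha+\beta)<K'<K$, so that $K'>4\beta$. Let $n=\lceil F^{K'}\rceil$ and $b=j/(a\sqrt n)$. Then $b\le F^{-\alpha}/j^2$. Let $Q$ be the smallest power of $2^K$ with $Q\ge jn^2b^4=j^5/a^4$, and put $v=n/Q$. We have
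\[
M^K=F^{K-4\beta+o(1)},\qquad v=F^{K'-4\beta+o(1)},\qquad vb^2=F^{-2\beta+o(1)} .
\]
Draw independently a uniform sign $\theta$, a uniform $\omega\in\{0,\dots,M-1\}^K$, and uniform phases $\vartheta'$ and $(\vartheta_w)_w$. Set
\begin{gather*}
t_{y,w}=\cos(\vartheta_w+2\pi\omega\cdot y/M),\qquad t'_{y,w}=\cos(\vartheta_w+2\pi\omega\cdot y/M+\vartheta'),\\
\mu^{(j)}=a(\Phi_{t'}+\theta\Psi).
\end{gather*}
The outcome $Y(1)$ is Gaussian with variance one. Write the estimator as $\sum_iz_iY_i$, where $z_i=D_i\widehat h_i/n$, and let $\mathcal D=\{(X_i,D_i)\}_{i\le n}$.

\textbf{Step 1: the norm of the weights.} If some realization of the model has no shift at which the estimator is $\sqrt n$-consistent, the theorem holds. We may therefore assume that every realization has such a shift. Given $\mathcal D$, the error is Gaussian with standard deviation $\|z\|_2$, and the law of $z$ does not depend on $u$. Hence, $\sqrt n\|z\|_2$ is tight in every realization. By dominated convergence, there is a $B$ such that the event
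\[
\mathcal A=\{\sqrt n\|z\|_2\le B\}
\]
has probability at least $1/2$ for every $n$, on average over the model. The constants below may depend on $B$.

\textbf{Step 2: the treatments do not reveal $\omega$.} Let $P^\circ$ be the law under which the treatments follow $\overline e$ and $\omega$ is independent of $\mathcal D$. Put $\xi_i=(D_i-\overline e(X_i))/(1-\overline e(X_i))$. Given $\omega$ and the phases, the likelihood ratio of $\mathcal D$ with respect to $P^\circ$ is $\prod_wL_w(\vartheta_w)$, where
\[
L_w(\vartheta)=\prod_{i:w_i=w}\big\{1+b\xi_i\chi_i\cos(\vartheta+2\pi\omega\cdot y_i/M)\big\}.
\]
With probability $1-o(1)$, every class contains at most $2v$ observations. Fix such covariates and $\omega$. For independent uniform phases $\vartheta$ and $\widetilde\vartheta$, averaging over the treatments gives
\[
\bbE^\circ[L_w(\vartheta)L_w(\widetilde\vartheta)]=\prod_{i:w_i=w}(1+x_i),
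\]
where $|x_i|\le Cb^2$ and each $x_i$ has mean zero over the phases. This product is at most $\exp(\sum_ix_i)$, whose average over the phases is at most $1+Cv^2b^4$. The $\chi^2$ divergence from $P^\circ$ is thus at most $\exp(CQv^2b^4)-1=O(1/j)$.

At a cost of $o(1)$ in total variation, we may therefore draw $(\mathcal D,\omega)$ from $P^\circ$. We then draw the $\vartheta_w$ independently, with densities proportional to $L_w$. We use this law from now on.

\textbf{Step 3: the weights leave an imbalance.} Define
\[
Z_w=\sum_{i:w_i=w}z_i\chi_i'e^{2\pi\rmi\,\omega\cdot y_i/M},\qquad\Xi_w=\sum_{i:w_i=w}\xi_i\chi_ie^{2\pi\rmi\,\omega\cdot y_i/M},\qquad W=\sum_we^{\rmi\vartheta_w}Z_w .
\]
With probability $1-o(1)$, the data $\mathcal D$ have the following properties. Since $K'<K$, every cell contains at most $C$ observations, and only $o(n)$ observations share a cell. Moreover, for all values of $\omega$,
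\[
\max_w|\Xi_w|^2\le Cv\log F,\qquad\sum_w|\Xi_w|^2\le Cn .
\]
The first bound follows from Hoeffding's inequality. The second follows from Bernstein's inequality for the $Q$ conditionally independent subexponential variables $|\Xi_w|^2/v$. In both cases, we take a union bound over $\omega$.

Fix such data, and suppose that $\mathcal A$ holds and that $\sum_iz_i\chi_i'^2\ge v_\chi/2$. Let $V=\operatorname{Re}\sum_wZ_w\overline{\Xi_w}$. Averaging over $\omega$ retains only the pairs of observations that lie in the same cell. Since $z_i\xi_i=z_i$, the Cauchy--Schwarz inequality gives
\[
\bbE_\omega V=\sum_iz_i\chi_i'\chi_i+o(1)\ge\frac{v_\chi}4,\qquad\bbE_\omega\sum_w|Z_w|^2\le C\|z\|_2^2\le\frac Cn,\qquad\bbE_\omega V^2\le C .
\]
By the Paley--Zygmund inequality, $|V|\ge v_\chi/8$ with probability at least $c$.

Uniformly in $w$, $\omega$, and $\vartheta$, we have
\[
L_w(\vartheta)=1+b\operatorname{Re}(e^{\rmi\vartheta}\Xi_w)+O(vb^2\log F).
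\]
Given $(\mathcal D,\omega)$, the mean of $e^{\rmi\vartheta_w}$ is therefore $(b/2)\overline{\Xi_w}+O(vb^2\log F)$. Since $\sum_w|Z_w|=O_p(\sqrt{Q/n})=O_p(v^{-1/2})$, it follows that
\[
\operatorname{Re}\bbE[W\mid\mathcal D,\omega]=\frac b2V+O_p(b^2\sqrt v\log F)=\frac b2V+o_p(b).
\]
The conditional variance of $W$ is at most $\sum_w|Z_w|^2=O_p(1/n)=o_p(b^2)$. Hence, $|W|\ge cb$ with probability at least $c$.

\textbf{Step 4: the imbalance causes an error.} Put $\vartheta''=\vartheta'+2\pi\omega\cdot y_u/M$. The estimation error is
\[
\widetilde\tau_n-\tau_u=R+a\theta\Big(\sum_iz_i\chi_i'^2-v_\chi\Big)+a\operatorname{Re}(e^{\rmi\vartheta''}W),
\]
where $R$ collects the contributions of $\overline\mu$ and the outcome noise. The sign $\theta$ and the phase $\vartheta''$ are uniform, independent of each other, and independent of $(R,W,\mathcal D)$.

If $\sum_iz_i\chi_i'^2<v_\chi/2$, then the symmetry of $\theta$ gives an error of at least $av_\chi/2$ with probability at least $1/2$. Otherwise, on $\mathcal A$, Step~3 gives $|W|\ge cb$ with probability at least $c$. The uniform phase $\vartheta''$ then gives an error of at least $a|W|/2$ with probability at least $1/3$. In both cases, the error is at least $cab=cj/\sqrt n$ with probability bounded away from zero. Averaging over $\mathcal D$ and the other levels, and using Step~1, proves \eqref{eq:goal}. \qed

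\end{document}
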